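# A SHORT PROOF AND A CORRECTION OF THE BOOTSTRAP VARIANCE REPRESENTATION IN HIGH DIMENSIONAL REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Chatterjee and Bose (2000) represent the Uncorrelated Weights Bootstrap (UBS) variance estimate, for fixed regressors and $p^2/n\to0$, as a sandwich form plus a normalised remainder $O_P(pn^{-1/2})$. This rate is false under the printed hypotheses, because the resamples that the method discards can carry too much variance. We give a short proof of the representation under a condition on those resamples that is necessary and sufficient. The condition follows from the printed hypotheses if the weights are bounded or independent, and it holds for the paired and Bayesian bootstraps. Under the printed hypotheses alone, the same proof gives the remainder $O_P((p^2/n)^{1/6})$, and the exponent is best possible. The proof rests on one matrix identity and one fourth moment inequality, and the errors need only be uncorrelated with bounded second moments.

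*Key words and phrases:* Bootstrap, dimension asymptotics, random weights, sandwich estimator, variance estimation.

## 1. Introduction

The bootstrap of Efron (1979), the Bayesian bootstrap of Rubin (1981) and the jackknives all recompute a statistic after giving random weights to the observations. Chatterjee and Bose (2000), hereafter CB, studied the resulting variance estimates for least squares when the number of parameters grows. Their main result, Theorem 3.1 of CB, says that a large class of weights reproduces the sandwich formula (White (1980)) up to a small remainder. In this paper we give a short proof of that representation and determine exactly when the stated remainder is correct.

Consider the linear model

$$y_i=\mathbf x_i^T\beta+e_i,\qquad i=1,\ldots,n, \tag{1.1}$$

where $\mathbf x_i\in\mathbb R^p$ and all quantities may depend on $n$. Let $\mathbf X$ be the design matrix, $\hat\beta$ the least squares estimate, $\mathbf H=\mathbf X(\mathbf X^T\mathbf X)^{-1}\mathbf X^T$ the hat matrix, and $\mathbf r=(\mathbf I-\mathbf H)\mathbf e$ the vector of residuals. For any vector or array, $\|\cdot\|$ is the square root of the sum of the squared entries. Throughout, $n$ is sufficiently large, $\xi\in\mathbb R^p$ is a nonrandom unit vector, and $C$ is a constant that depends only on the constants in the assumptions and may change from line to line.

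Fix $k_1>0$ and an integer $m_0$ with $[n/3]\le m_0\le n$. The conditions we use are

$$p^2/n\to0, \tag{1.2}$$

$$\max_i\|\mathbf x_i\|^2=O(p), \tag{1.3}$$

$$\sum_{i\in\mathcal I}\mathbf x_i\mathbf x_i^T\ge k_1|\mathcal I|\,\mathbf I\quad\text{for all }\mathcal I\subset\{1,\ldots,n\}\text{ with }|\mathcal I|\ge m_0, \tag{1.4}$$

$$Ee_i^2=\tau_i^2\le C,\qquad Ee_ie_j=0\quad(i\ne j). \tag{1.5}$$

Let $\mathcal A$ be the event that (1.4) holds.

**Model 1.** (Fixed regressors) The $\mathbf x_i$ are nonrandom and (1.2)–(1.5) hold.

**Model 2.** (Random regressors) $P(\mathcal A)\to1$, and each $e_i$ is independent of $(\mathbf x_1,\ldots,\mathbf x_i,e_1,\ldots,e_{i-1})$, with $Ee_i=0$, $Ee_i^2=\tau_i^2$ and $Ee_i^4\le C$.

Our main concern is Model 1. It is the fixed regressor model of CB, including their subset condition (1.17), with their three fourth moment conditions (1.8)–(1.10) on the errors removed.

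For fixed $p$, Liu and Singh (1992) obtained representations of this kind for the paired bootstrap and the jackknife. Bose and Chatterjee (2002) derived second order terms, and Chatterjee and Bose (2005) gave a variance representation for estimating equations with a scalar parameter. For general weights and growing $p$, the only earlier argument we know is that of CB. It uses a singular value decomposition and a series expansion, splits the bootstrap error into three parts, and makes six separate estimates. Several of these depend on long moment computations that are not printed.

We keep two ideas from CB: bounding the weighted design matrix from below by (1.4), and expanding its inverse. The simplification comes from holding the data fixed and writing the expansion in terms of residuals. The normal equations then give the main part of the variance in closed form. Everything else is a product of four linear forms in the weights, and one inequality bounds them all. Expansions in the weights with residuals as coefficients are well known; see Ma, Mahoney and Yu (2015), and see Lancaster (2007) for the link between the bootstrap and the sandwich formula. Proving an inequality for fixed data before using any model for the errors is the approach of Kuchibhotla, Brown, Buja and Cai (2019).

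Theorem 3.1 of CB cannot be proved verbatim: Proposition 3.1 below satisfies all its hypotheses and violates its conclusion. We prove the conclusion in every case in which it is true, and give the sharp remainder for the whole class. The underlying phenomenon, that rare resamples can affect a bootstrap variance, is familiar from Gonçalves and White (2005) and Hahn and Liao (2021). The companion Theorem 3.2 of CB, on random regressors, is also false as printed. We give a substitute under a growth condition on the largest regressor.

## 2. The Resampling Scheme

The weights $w_1,\ldots,w_n$ are nonnegative and independent of the data. We write $\mathrm{E_B}$ and $\mathrm{P_B}$ for expectation and probability over the weights. Assume

$$\mathrm{E_B}w_i=1,\qquad \mathrm{Var}(w_i)=\sigma_n^2\to\sigma^2\in(0,\infty), \tag{2.1}$$

and put $W_i=(w_i-1)/\sigma_n$. For distinct indices $a,b,\ldots$, the moments $c_{ij\ldots}=\mathrm{E_B}W_a^iW_b^j\cdots$ of total order at most four are assumed not to depend on the indices, and to satisfy

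$$c_4=O(1),\qquad c_{11},\,c_{21},\,c_{211}=O(n^{-1}),\qquad c_{111},\,c_{1111}=O(n^{-2}). \tag{2.2}$$

By Hölder's inequality, $c_3$, $c_{22}$ and $c_{31}$ are then bounded. Exchangeability is not assumed.

Fix $k_2>0$. Let $\mathcal W$ be the event that at least $m_0$ weights exceed $k_2$, and let $\delta_n=\mathrm{P_B}(\mathcal W^c)$. CB assume (2.1), (2.2), that $n^{-1}\sum w_i$ lies between two positive constants (which we do not need), and

$$\delta_n=O(p^2/n). \tag{2.3}$$

Put

$$\mathbf G=n^{-1}\sum_i\mathbf x_i\mathbf x_i^T,\qquad \mathbf G_w=n^{-1}\sum_iw_i\mathbf x_i\mathbf x_i^T .$$

The UBS takes $\hat\beta_{\mathrm B}=\mathbf G_w^{-1}n^{-1}\sum w_i\mathbf x_iy_i$ on $\mathcal W\cap\mathcal A$. Elsewhere it discards the resample by setting $\hat\beta_{\mathrm B}=\hat\beta$. The variance estimate is

$$\mathrm{V_{UBS}}=\sigma_n^{-2}\,\mathrm{E_B}(\hat\beta_{\mathrm B}-\hat\beta)(\hat\beta_{\mathrm B}-\hat\beta)^T .$$

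We measure the variance lost by discarding through

$$\Delta_n=n\,\mathrm{E_B}\Big[\Big(\xi^T(\mathbf X^T\mathbf X)^{-1}\sum_iW_i\mathbf x_ir_i\Big)^2I_{\mathcal W^c}\Big]. \tag{2.4}$$

## 3. Main Results

Let $\mathbf T_n=\mathrm{diag}(e_i^2)$ and $\mathbf T=\mathrm{diag}(\tau_i^2)$. In Model 1 the mean squared error matrix of $\hat\beta$ is $\mathrm V_n=(\mathbf X^T\mathbf X)^{-1}\mathbf X^T\mathbf T\mathbf X(\mathbf X^T\mathbf X)^{-1}$. Define the remainder $\rho_n$ by

$$n^{3/2}p^{-1}\xi^T(\mathrm{V_{UBS}}-\mathrm V_n)\xi=n^{3/2}p^{-1}\xi^T(\mathbf X^T\mathbf X)^{-1}\mathbf X^T[\mathbf T_n-\mathbf T]\mathbf X(\mathbf X^T\mathbf X)^{-1}\xi+\rho_n. \tag{3.1}$$

Theorem 3.1 of CB asserts that $\rho_n=O_P(pn^{-1/2})$.

**Theorem 3.1.** *Assume Model 1, (2.1) and (2.2).*

(a) *$\rho_n=O_P(pn^{-1/2})$ if and only if $\Delta_n=O_P(p^2/n)$.*

(b) *$E|\rho_n|\le C(pn^{-1/2}+n^{1/2}p^{-1}\delta_n^{2/3})$. In particular, (2.3) implies $E|\rho_n|=O((p^2/n)^{1/6})$.*

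(c) *$E|\rho_n|=O(pn^{-1/2})$ if $\delta_n=O((p^2/n)^{3/2})$. The same holds under (2.3) if the weights are uniformly bounded, or if they are independent.*

(d) *Suppose that on $\mathcal W^c$ the value $\hat\beta_{\mathrm B}=\hat\beta$ is replaced by*

$$\hat\beta_{\mathrm B}=\hat\beta+(2\mathbf G^{-1}-\mathbf G^{-1}\mathbf G_w\mathbf G^{-1})\,n^{-1}\sum_iw_i\mathbf x_ir_i .$$

*Then $E|\rho_n|=O(pn^{-1/2})$, with no condition on $\delta_n$.*

The exponents $1/6$ in (b) and $3/2$ in (c) cannot be improved, even for the sample mean.

**Proposition 3.1.** *Let $p=1$, $\mathbf x_i=1$, $m_0=[n/3]$, $k_2=1$, and let the $e_i$ be i.i.d. $N(0,1)$. Let $\delta_n\to0$ with $n^{3/2}\delta_n\to\infty$. There are exchangeable nonnegative weights with sum $n$, satisfying (2.1), (2.2) and $\mathrm{P_B}(\mathcal W^c)=\delta_n$, for which*

$$\rho_n/(n^{1/2}\delta_n^{2/3})\to-1\quad\text{in probability.}$$

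With $\delta_n=1/n$ every hypothesis of CB holds, yet $\rho_n$ has exact order $n^{-1/6}$ instead of $n^{-1/2}$. The step of their argument that fails is their (5.8), where a squared linear term is replaced by its bootstrap average before being multiplied by $I_{\mathcal W^c}$.

Since the central inequality is proved for fixed data, it also applies to random regressors.

**Theorem 3.2.** *Assume Model 2, (2.1) and (2.2). Suppose $\max_i\|\mathbf x_i\|^2=O_P(b_n)$, where $b_n\ge1$ and $b_n^2/n\to0$. Then, on $\mathcal A$,*

$$n\,\xi^T\big[\mathrm{V_{UBS}}-(\mathbf X^T\mathbf X)^{-1}\mathbf X^T\mathbf T_n\mathbf X(\mathbf X^T\mathbf X)^{-1}\big]\xi=O_P(b_n^2/n+\delta_n^{1/2}).$$

For $b_n=p$ and $\delta_n=O(p^4/n^2)$, this is a remainder $O_P(pn^{-1/2})$ on the scale of (3.1).

## 4. Some Examples

**Weights with a fixed sum.** Suppose the weights are exchangeable with sum $n$, and $c_4=O(1)$. Multiply $\sum W_i=0$ by $W_1$, $W_1^2$, $W_1W_2$, $W_1^2W_2$ and $W_1W_2W_3$ in turn, and take expectations. This gives

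$$c_{11}=\frac{-1}{n-1},\quad c_{21}=\frac{-c_3}{n-1},\quad c_{111}=\frac{-2c_{21}}{n-2},\quad c_{211}=-\frac{c_{31}+c_{22}}{n-2},\quad c_{1111}=\frac{-3c_{211}}{n-3}, \tag{4.1}$$

so (2.2) holds. The following schemes are of this type and satisfy (2.1). In Model 1, each has the rate stated by CB, by Theorem 3.1(c).

1. *The paired bootstrap.* Take $m_0=[n/3]$ and $k_2=1/2$. On $\mathcal W^c$ all $n$ draws fall in some set of at most $n/3$ indices, so $\delta_n\le2^n3^{-n}$.
2. *The Bayesian bootstrap.* Here $w_i=g_i/\bar g$ with $g_i$ i.i.d. standard exponential. Take $m_0=[n/3]$ and $k_2=1/4$. On $\mathcal W^c$, either $\bar g>2$ or fewer than $n/3$ of the $g_i$ exceed $1/2$. Both events have exponentially small probability by Chernoff's bound.
3. *The delete-$d$ jackknife with $d/n\to\gamma\in(0,2/3)$.* With $m_0=n-d$ and $k_2=1$, we have $\delta_n=0$.

**Consistency.** In Model 1, suppose also that the $e_i^2$ are uncorrelated with bounded variances. By (5.1) below, the leading term of (3.1) then has variance $O(1/p)$, and it has mean zero. Theorem 3.1(b) gives $n\xi^T(\mathrm{V_{UBS}}-\mathrm V_n)\xi\to0$ in probability whenever (2.1) and (2.2) hold and $\delta_n\to0$.

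**The printed form for random regressors.** Theorem 3.2 of CB is equivalent to

$$n\xi^T\mathrm{V_{UBS}}\xi=nI_{\mathcal A}[\xi^T(\hat\beta-\beta)]^2+O_P(p^2/n).$$

Its hypotheses allow $p=1$, $\mathbf x_i=1$, i.i.d. $N(0,1)$ errors and the paired bootstrap. The left side then tends to $1$, while the first term on the right has a $\chi_1^2$ distribution. This is why our Theorem 3.2 has the sandwich form as its leading term.

## 5. Proofs

We begin with an inequality of Khintchine type, proved by the classical expansion of a fourth power. Write $|Y|_4=(\mathrm{E_B}\|Y\|^4)^{1/4}$.

**Lemma 5.1.** *Under (2.2), for any fixed scalars, vectors or matrices $z_1,\ldots,z_n$,*

$$\Big|\sum_iW_iz_i\Big|_4\le C\Big(\sum_i\|z_i\|^2\Big)^{1/2}.$$

**Proof of Lemma 5.1.** Since $(n-1)c_{31}=\mathrm{E_B}[W_1^2\cdot W_1\sum_{j>1}W_j]$, the Cauchy–Schwarz inequality gives

$$(n-1)^2c_{31}^2\le c_4\big[(n-1)c_{22}+(n-1)(n-2)c_{211}\big]=O(n).$$

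Thus $c_{31}=O(n^{-1/2})$. For scalars with $\sum z_i^2=1$, we have $\sum|z_i|\le n^{1/2}$ and $\sum|z_i|^k\le1$ for $k\ge2$. Hence

$$\mathrm{E_B}\Big(\sum_iW_iz_i\Big)^4\le c_4+3c_{22}+4n^{1/2}|c_{31}|+6n|c_{211}|+n^2|c_{1111}|\le C.$$

In general, apply this to each coordinate $Y_k$ of $Y=\sum W_iz_i$, and use Minkowski's inequality in the form $|Y|_4^2\le\sum_k|Y_k|_4^2$. ∎

Now fix data for which (1.4) holds and $\max_i\|\mathbf x_i\|^2\le q$, where $q\ge1$. Put

$$u_i=n^{-1/2}\mathbf x_i,\qquad v=\mathbf G^{-1}\xi,\qquad a_i=v^Tu_i,$$

$$A=\sum_ia_i^2r_i^2,\qquad A_0=\sum_ia_i^2e_i^2,\qquad s^2=n^{-1}\|\mathbf e\|^2 .$$

Note that $A_0=n\xi^T(\mathbf X^T\mathbf X)^{-1}\mathbf X^T\mathbf T_n\mathbf X(\mathbf X^T\mathbf X)^{-1}\xi$ and $\mathbf H_{ij}=u_i^T\mathbf G^{-1}u_j$.

Applying (1.4) to the full index set gives $\mathbf G\ge k_1\mathbf I$. On $\mathcal W$, applying it to $\{i:w_i>k_2\}$ gives $\mathbf G_w\ge k_1k_2(m_0/n)\mathbf I$. So $\mathbf G^{-1}$, and $\mathbf G_w^{-1}$ on $\mathcal W$, have operator norm at most $C$. In particular,

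$$\|v\|\le C,\qquad\sum_ia_i^2=\xi^T\mathbf G^{-1}\xi\le C,\qquad \|u_i\|^2,\ a_i^2,\ \mathbf H_{ii}\le Cq/n. \tag{5.1}$$

**Lemma 5.2.** *Under (2.1) and (2.2), for all such data,*

$$\big|n\xi^T\mathrm{V_{UBS}}\xi-A+\Delta_n\big|\le\tfrac12\Delta_n+Cq^2n^{-1}(A+s^2).$$

**Proof of Lemma 5.2.** Let $Z=n^{1/2}\sigma_n^{-1}\xi^T(\hat\beta_{\mathrm B}-\hat\beta)$ and

$$S=\sum_iW_ir_iu_i,\qquad \mathbf R=\mathbf G_w-\mathbf G=\sigma_n\sum_iW_iu_iu_i^T,\qquad L=v^TS,\qquad Q=v^T\mathbf R\mathbf G^{-1}S.$$

Then $n\xi^T\mathrm{V_{UBS}}\xi=\mathrm{E_B}Z^2$ and $\Delta_n=\mathrm{E_B}L^2I_{\mathcal W^c}$.

*The expansion.* Since $\mathbf y=\mathbf X\hat\beta+\mathbf r$ and $\sum r_iu_i=0$, we have $Z=\xi^T\mathbf G_w^{-1}S$ on $\mathcal W$. There the identity $\mathbf G^{-1}-\mathbf G_w^{-1}=\mathbf G^{-1}\mathbf R\mathbf G_w^{-1}$, used twice, gives

$$L-Z=v^T\mathbf R\mathbf G_w^{-1}S,\qquad Z-L+Q=v^T\mathbf R\mathbf G^{-1}\mathbf R\mathbf G_w^{-1}S.$$

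So on $\mathcal W$ the difference $Z^2-(L^2-2LQ)=2L(Z-L+Q)+(Z-L)^2$ is at most $CM$ in absolute value, where

$$M=|L|\,\|\mathbf Rv\|\,\|\mathbf R\|\,\|S\|+\|\mathbf Rv\|^2\|S\|^2 .$$

On $\mathcal W^c$ we have $Z=0$ and $|2LQ|\le\frac12L^2+2Q^2\le\frac12L^2+CM$. In both cases,

$$\big|Z^2-(L^2-2LQ)+L^2I_{\mathcal W^c}\big|\le\tfrac12L^2I_{\mathcal W^c}+CM. \tag{5.2}$$

*The error term.* Each factor in $M$ is the norm of a linear form in the $W_i$. Lemma 5.1, (5.1) and $\|\mathbf r\|\le\|\mathbf e\|$ give

$$|L|_4\le CA^{1/2},\qquad|\mathbf Rv|_4\le C(q/n)^{1/2},\qquad|\mathbf R|_4\le Cqn^{-1/2},\qquad|S|_4\le Cq^{1/2}s. \tag{5.3}$$

By Hölder's inequality, $\mathrm{E_B}M\le Cq^2n^{-1}(A^{1/2}s+s^2)\le Cq^2n^{-1}(A+s^2)$.

*The main term.* In coordinates,

$$L=\sum_iW_ia_ir_i,\qquad Q=\sigma_n\sum_{j,k}W_jW_k\,a_j\mathbf H_{jk}r_k .$$

The vector $\mathbf a=(a_i)$ lies in the column space of $\mathbf X$, so $\mathbf a^T\mathbf r=0$ and $\mathbf H\mathbf a=\mathbf a$. Also $\mathbf H\mathbf r=0$. The first of these relations gives $\mathrm{E_B}L^2=(1-c_{11})A$. Next,

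$$\mathrm{E_B}W_iW_jW_k=c_{111}+\alpha\,(I_{i=j}+I_{j=k}+I_{i=k})+\kappa\,I_{i=j=k},$$

where $\alpha=c_{21}-c_{111}=O(n^{-1})$ and $\kappa=c_3-3c_{21}+2c_{111}=O(1)$. Insert this in $\mathrm{E_B}LQ$. The constant term and the term $I_{j=k}$ vanish on summing over $i$. The term $I_{i=j}$ vanishes on summing over $k$. Using $\mathbf H\mathbf a=\mathbf a$ in the term $I_{i=k}$, we are left with

$$\mathrm{E_B}LQ=\sigma_n\sum_ia_i^2r_i^2(\alpha+\kappa\mathbf H_{ii}).$$

Therefore $|\mathrm{E_B}(L^2-2LQ)-A|\le Cqn^{-1}A$. Taking $\mathrm{E_B}$ in (5.2) proves the lemma. ∎

**Proof of Theorem 3.1.** Take $q=Cp$. We first replace residuals by errors. Let $t=\sum e_iu_i$ and $\tilde t=\sum a_i^2e_iu_i$. Then $e_i-r_i=u_i^T\mathbf G^{-1}t$ and $\|\mathbf e-\mathbf r\|^2=t^T\mathbf G^{-1}t$, so

$$|A-A_0|=\Big|\sum_ia_i^2(e_i-r_i)^2-2\tilde t^T\mathbf G^{-1}t\Big|\le C\big(qn^{-1}\|t\|^2+\|\tilde t\|\,\|t\|\big). \tag{5.4}$$

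By (1.5) and (5.1), $E\|t\|^2\le Cp$, $E\|\tilde t\|^2\le Cp^2/n^2$ and $E(A_0+s^2)\le C$. Hence $E|A-A_0|\le Cp^2/n$ and $EA\le C$. Since $pn^{-1/2}\rho_n=n\xi^T\mathrm{V_{UBS}}\xi-A_0$, Lemma 5.2 yields

$$\big|pn^{-1/2}\rho_n+\Delta_n\big|\le\tfrac12\Delta_n+\varepsilon_n,\qquad\varepsilon_n\ge0,\quad E\varepsilon_n\le Cp^2/n. \tag{5.5}$$

*Proof of* (a). By (5.5), $\frac12\Delta_n-\varepsilon_n\le pn^{-1/2}|\rho_n|\le\frac32\Delta_n+\varepsilon_n$.

*Proof of* (b). We bound $E\Delta_n$. For fixed weights, $L=z^T(\mathbf I-\mathbf H)\mathbf e$ with $z_i=a_iW_i$. By (1.5), its mean square over the errors is at most $C\|z\|^2$. Thus

$$E\Delta_n\le C\sum_ia_i^2\,\mathrm{E_B}W_i^2I_{\mathcal W^c}. \tag{5.6}$$

Let $Y=\sum a_i^2W_i$. Lemma 5.1 and (5.1) give $\mathrm{E_B}Y^4\le C(\sum a_i^4)^2\le Cp^2/n^2$. Because $w_i\ge0$, we have $|W_i|\le W_i+2/\sigma_n$, and so

$$\sum_ia_i^2|W_i|\le C+Y\le C+1+Y^4 .$$

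Apply Hölder's inequality in (5.6), jointly over $i$ and the weights, with $W_i^2=|W_i|^{2/3}|W_i|^{4/3}$:

$$E\Delta_n\le C\Big(\mathrm{E_B}\sum_ia_i^2|W_i|I_{\mathcal W^c}\Big)^{2/3}\Big(c_4\sum_ia_i^2\Big)^{1/3}\le C(\delta_n+p^2/n^2)^{2/3}\le C(\delta_n^{2/3}+p/n).$$

Together with (5.5), this proves (b).

*Proof of* (c). The first assertion follows from (b). For the second, by (5.5) and (5.6) it suffices to show $\mathrm{E_B}W_i^2I_{\mathcal W^c}\le C\delta_n$. This is clear for bounded weights. For independent weights, let $\mathcal B_i$ be the event that at most $m_0-2$ of the $w_j$, $j\ne i$, exceed $k_2$. It is independent of $W_i$ and contained in $\mathcal W^c$. On $\mathcal W^c\setminus\mathcal B_i$ we have $0\le w_i\le k_2$. Hence $\mathrm{E_B}W_i^2I_{\mathcal W^c}\le\mathrm{P_B}(\mathcal B_i)+C\delta_n\le C\delta_n$.

*Proof of* (d). With the modified definition, $Z=L-Q$ on $\mathcal W^c$, so there $Z^2-(L^2-2LQ)=Q^2\le CM$. Thus (5.2) holds with both indicator terms deleted, and (5.5) holds with $\Delta_n$ replaced by $0$. ∎

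**Proof of Theorem 3.2.** Let $q=Kb_n$ with $K\ge1$, and let $\mathcal E=\mathcal A\cap\{\max_i\|\mathbf x_i\|^2\le q\}$. By taking $K$ large, $\liminf P(\mathcal E)$ can be made as close to $1$ as we wish. On $\mathcal E$, Lemma 5.2 and (5.4) apply, and $\Delta_n\le CA\delta_n^{1/2}$ by (5.3) and the Cauchy–Schwarz inequality.

Put $\bar u_i=u_iI(\|\mathbf x_i\|^2\le q)$ and

$$N_1=\sum_ie_i\bar u_i,\qquad N_2=\sum_i(e_i^2-\tau_i^2)\bar u_i\bar u_i^T,\qquad N_3=\sum_ie_i\,\bar u_i\otimes\bar u_i\otimes\bar u_i .$$

These are sums of martingale differences, so their mean squared norms are at most $Cq$, $Cq^2/n$ and $Cq^3/n^2$ respectively. On $\mathcal E$,

$$t=N_1,\qquad\|\tilde t\|\le\|v\|^2\|N_3\|,\qquad A_0=\sum_ia_i^2\tau_i^2+v^TN_2v\le C(1+\|N_2\|).$$

By (5.4), on $\mathcal E$ we get $A-A_0=O_P(q^2/n)$ and $A+s^2=O_P(1)$. The theorem now follows from Lemma 5.2. ∎

**Proof of Proposition 3.1.** Let $m=\lceil n/2\rceil$ and $l=\lceil n\delta_n^{1/3}\rceil$. Let $J=m$ with probability $1-\delta_n$, and $J=l$ otherwise. Give weight $n/J$ to each index in a uniformly chosen subset of size $J$, and weight $0$ to the rest. These weights are exchangeable with sum $n$, and

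$$\sigma_n^2=(1-\delta_n)(n/m-1)+\delta_n(n/l-1)\to1,\qquad \mathrm{E_B}w_1^4\le8+\delta_n(n/l)^3\le9 .$$

So (2.1) holds, and (2.2) follows from (4.1). For large $n$ we have $l<m_0\le m<n$, so $\mathcal W=\{J=m\}$.

On $\mathcal W$, $\hat\beta_{\mathrm B}$ is the mean of a simple random sample of size $m$ drawn without replacement. Its conditional mean is $\hat\beta$ and its conditional variance is $(m^{-1}-n^{-1})\hat s^2$, where $\hat s^2=\|\mathbf r\|^2/(n-1)$. Therefore

$$n\mathrm{V_{UBS}}=\sigma_n^{-2}(1-\delta_n)(n/m-1)\hat s^2=(1-\theta_n)\hat s^2,\qquad\theta_n=\sigma_n^{-2}\delta_n(n/l-1)\sim\delta_n^{2/3}.$$

Since $\hat s^2=n^{-1}\sum e_i^2+O_P(n^{-1})$, we obtain

$$n^{-1/2}\rho_n=n\mathrm{V_{UBS}}-n^{-1}\sum_ie_i^2=-\theta_n\hat s^2+O_P(n^{-1}).$$

As $\hat s^2\to1$ in probability and $n\theta_n\to\infty$, the proposition follows. ∎

## References

Bose, A. and Chatterjee, S. (2002). Comparison of bootstrap and jackknife variance estimators in linear regression: second order results. *Statist. Sinica* **12**, 575-598.

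Chatterjee, S. and Bose, A. (2000). Variance estimation in high dimensional regression models. *Statist. Sinica* **10**, 497-515.

Chatterjee, S. and Bose, A. (2005). Generalized bootstrap for estimating equations. *Ann. Statist.* **33**, 414-436.

Efron, B. (1979). Bootstrap methods: another look at the jackknife. *Ann. Statist.* **7**, 1-26.

Gonçalves, S. and White, H. (2005). Bootstrap standard error estimates for linear regression. *J. Amer. Statist. Assoc.* **100**, 970-979.

Hahn, J. and Liao, Z. (2021). Bootstrap standard error estimates and inference. *Econometrica* **89**, 1963-1977.

Kuchibhotla, A. K., Brown, L. D., Buja, A. and Cai, J. (2019). All of linear regression. arXiv:1910.06386.

Lancaster, T. (2007). Explaining bootstraps and robustness. Working paper, Department of Economics, Brown University.

Liu, R. Y. and Singh, K. (1992). Efficiency and robustness in resampling. *Ann. Statist.* **20**, 370-384.

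Ma, P., Mahoney, M. W. and Yu, B. (2015). A statistical perspective on algorithmic leveraging. *J. Mach. Learn. Res.* **16**, 861-911.

Rubin, D. B. (1981). The Bayesian bootstrap. *Ann. Statist.* **9**, 130-134.

White, H. (1980). A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. *Econometrica* **48**, 817-838.
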